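# On the Secrecy Capacity of the 2-user Symmetric Z Interference Channel with Unidirectional Transmitter Cooperation: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, a short and self-contained proof is given for the results of Mohapatra, Murthy and Lee on the 2-user symmetric Z interference channel (Z-IC) with confidential messages, in which the interfering transmitter has a rate-limited link to the other transmitter. First, the secrecy capacity region of the linear deterministic model is obtained for all integer channel and link parameters, under perfect, strong and weak secrecy, without separating the interference regimes. The sum rate converse follows from a symmetry of the chain rule, and the direct part is a single count of signal levels. The same converse inequality applies to the Gaussian model under weak secrecy, where the known inner bound is recovered from the point-to-point coding theorem. When the interfering link is no stronger than the direct link, the two Gaussian bounds determine the secure sum capacity to within 1 bit for every link rate. This halves the earlier 2-bit gap, and gives the secure sum generalized degrees of freedom (GDOF) in that regime.

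## I. Introduction

Cooperation between transmitters serves two purposes in an interference channel with confidential messages, because a signal that is canceled at a receiver can neither disturb nor inform it. It also complicates the analysis, since the channel inputs become dependent. For the Z-IC, the existing treatment uses separate arguments for different interference strengths and for the deterministic and Gaussian models. Two questions arise: (a) is there one reason behind all the sum rate bounds, and (b) how much of the coding analysis is needed to meet them? It is shown here that one three-line inequality gives the sum rate bounds, and that no multiuser decoding analysis is required.

### A. Prior work

The results reproved here are due to Mohapatra, Murthy and Lee [1]. Their main result is the secrecy capacity region of the deterministic model [1, Theorems 1–4]. For the Gaussian model they give an inner bound and, for weak/moderate interference, the secure sum GDOF and the secure sum capacity to within 2 bits [1, Theorems 5–7]. The converses used in [1] are imported from [2], [3] and [4]. In [3], three deterministic regimes are treated separately, with partitions of the inputs and outputs suited to each, and the Gaussian bounds have their own derivations. A journal version with both inner and outer bounds is [5].

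Without cooperation, and for weak/moderate interference, Li, Yates and Trappe [6] found the deterministic region exactly and the Gaussian region to within one bit. The converse below is closest to [3] and to [7, Theorem 3], which treats a Z-IC with a secret key and no cooperation. Like those works, and like [4] and [8] before them, it uses the interference-plus-noise signal as side information. The step corresponding to Lemma 1 below is carried out in [7] by a differential entropy calculation that uses the independence of the inputs.

The coding ingredients are those of [1]: cooperative precoding, jamming (see also [9]), and Wyner's stochastic encoding with its equivocation argument [10]. Successive decoding is standard [11], and placing the private signal near the noise floor is an idea of [8].

### B. Contributions

All seven theorems of [1], including the converses they rely on, are proved here. The tools are the basic information inequalities, Fano's inequality, the Gaussian maximum entropy bound, and Shannon's point-to-point random coding theorem. The simplifications are as follows.

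1. One inequality (Lemma 1) gives the sum rate converse in both models. It does not depend on the interference regime and uses no partition of the signals.
2. One scheme achieves every integer point of the deterministic region (Theorem 1), replacing the lists of regimes and corner points.
3. The Gaussian inner bound (Theorem 2) follows from the point-to-point theorem, without a joint decoder or elimination of split rates.
4. A new power allocation gives a 1-bit gap for $\mathrm{INR}\le\mathrm{SNR}$ with no case analysis (Theorem 4). The GDOF (Theorem 3) then needs no separate derivation.

*Notation:* Boldface letters denote blocks of $N$ channel uses. Logarithms are to base 2, $(t)^+\triangleq\max\{t,0\}$, and $\psi(t)\triangleq\frac12\log(1+t)$.

*Organization:* Section II describes the models, and Sec. III proves the common outer bound. The deterministic model is solved in Sec. IV. Sections V and VI state the Gaussian results, whose proofs are in the Appendix. Sections VII and VIII contain examples and conclusions.

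## II. System Model

The Gaussian Z-IC has direct gain $h_d\neq0$, cross gain $h_c$ and average power $P$. After $h_d$ is absorbed into the inputs, it reads

$$y_1=x_1+\rho x_2+z_1,\qquad y_2=x_2+z_2, \tag{1}$$

where $\rho=h_c/h_d$ and each noise sequence is i.i.d. $\mathcal N(0,1)$. The power constraints are $E\|\mathbf x_i\|^2\le N\,\mathrm{SNR}$, with $\mathrm{SNR}=h_d^2P$. Also, $\mathrm{INR}=\rho^2\,\mathrm{SNR}$.

The deterministic Z-IC, with integers $m,n\ge0$ and $q=\max\{m,n\}$, is

$$y_1=D^{q-m}x_1\oplus D^{q-n}x_2,\qquad y_2=D^{q-m}x_2, \tag{2}$$

where $D$ is the downshift on $\mathbb F_2^q$. Thus, receiver 2 sees the top $m$ bits of $x_2$. At receiver 1, with levels counted from the bottom, the $m$ bits of transmitter 1 occupy levels $1,\dots,m$. The $i$th bit from the top of $x_2$ arrives on level $n+1-i$ if $i\le n$, and is lost otherwise.

In both models, the messages $W_1,W_2$ are independent and uniform, and each transmitter has its own private randomness. From $W_2$, transmitter 2 produces $\mathbf x_2$ and a signal $\mathbf v$ taking at most $2^{NC}$ values. A secure noiseless link of rate $C$ carries $\mathbf v$ to transmitter 1, which produces $\mathbf x_1$ from $W_1$ and the past and present link symbols. As in [1], $C$ is an integer in the deterministic model. In the Gaussian model it is any nonnegative real number, denoted $C_G$ in [1].

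A rate pair is achievable if it is approached by codes for which receiver $i$ decodes $W_i$ with vanishing error probability, and the leakage $I(W_2;\mathbf y_1)$ is zero (perfect secrecy), $o(1)$ (strong secrecy) or $o(N)$ (weak secrecy). The message $W_1$ is always independent of $\mathbf y_2$. Following [1], weak secrecy is used for the Gaussian model.

## III. An Outer Bound for Both Models

Let $\mathbf s$ be what remains of $\mathbf y_1$ when the contribution of transmitter 1 is subtracted, and let $C_0$ be the capacity of a direct link. That is,

$$s=\rho x_2+z_1,\quad C_0=\psi(\mathrm{SNR})\quad\text{in (1)};\qquad s=D^{q-n}x_2,\quad C_0=m\quad\text{in (2)}.$$

**Lemma 1.** *Every code, in either model, satisfies $I(W_1;\mathbf y_1)\le NC_0$ and*

$$I(W_1;\mathbf y_1)+I(W_2;\mathbf s)\le N(C_0+C)+I(W_2;\mathbf y_1). \tag{3}$$

*Proof.* Put $U=(W_1,\mathbf x_1)$ and $T=(W_2,\mathbf x_2)$. Since $U\to\mathbf v\to T$ is a Markov chain (cf. [12]), $I(U;T)\le H(\mathbf v)\le NC$. Given $T$, only the direct link remains, so $I(U;\mathbf y_1|T)\le NC_0$. Indeed, this term is at most $H(\mathbf y_1|\mathbf x_2)\le Nm$ in (2), and at most $h(\mathbf x_1+\mathbf z_1)-h(\mathbf z_1)\le N\psi(\mathrm{SNR})$ in (1).

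As $W_1$ is independent of $T$, the first claim follows from $I(W_1;\mathbf y_1)\le I(W_1;\mathbf y_1|T)\le I(U;\mathbf y_1|T)$. As $\mathbf s$ is a function of $(U,\mathbf y_1)$,

$$\begin{aligned}
I(W_1;\mathbf y_1)+I(W_2;\mathbf s)&\le I(U;\mathbf y_1)+I(W_2;U,\mathbf y_1)\\
&\overset{(a)}{=} I(W_2;\mathbf y_1)+I(U;W_2,\mathbf y_1)\\
&\overset{(b)}{\le} I(W_2;\mathbf y_1)+I(U;T)+I(U;\mathbf y_1|T).
\end{aligned} \tag{4}$$

Here (a) holds because both sides equal $I(U;\mathbf y_1)+I(W_2;\mathbf y_1)+I(U;W_2|\mathbf y_1)$, and (b) holds because $W_2$ is part of $T$. This gives (3). ∎

Fano's inequality gives $NR_1\le I(W_1;\mathbf y_1)+o(N)$ and $NR_2\le I(W_2;\mathbf s)+I(W_2;\mathbf y_2|\mathbf s)+o(N)$. Hence, under weak secrecy, Lemma 1 yields

$$R_1\le C_0,\qquad R_1+R_2\le C_0+C+\tfrac1N I(W_2;\mathbf y_2|\mathbf s)+o(1). \tag{5}$$

## IV. Linear Deterministic Z-IC: Secrecy Capacity Region

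**Theorem 1.** *Let $m,n,C$ be nonnegative integers, and put $p=(m-n)^+$ and $r=\min\{m,(2m-n)^+\}$. Under each of perfect, strong and weak secrecy, the secrecy capacity region of (2) is the set of nonnegative pairs with*

$$R_1\le m,\qquad R_2\le r,\qquad R_1+R_2\le m+p+C. \tag{6}$$

*Proof.* Consider the $m$ bits seen by receiver 2, numbered from the top. Call bit $i$ *hidden* if $i>n$, so that it does not reach receiver 1. Call it *exposed* if $i\le n-m$, so that it arrives there above the signal of transmitter 1. There are $p$ hidden bits and $m-r$ exposed bits. The others arrive on distinct levels among $1,\dots,m$.

*1) Converse, under weak secrecy:* Every bit of $\mathbf y_2$ that is not hidden appears in $\mathbf s$. Thus $I(W_2;\mathbf y_2|\mathbf s)\le Np$, and (5) gives the first and third bounds. Every exposed bit appears in $\mathbf y_1$, so secrecy and Fano's inequality give

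$$NR_2\le H(W_2|\mathbf y_1)+o(N)\le H(\mathbf y_2|\mathbf y_1)+o(N)\le Nr+o(N).$$

*2) Achievability, with perfect secrecy:* The vertices of (6) are integer points. By time sharing, it suffices to achieve an arbitrary integer point $(R_1,R_2)$ of (6) in one channel use.

Transmitter 2 puts its $R_2\le r$ data bits in positions that are not exposed, filling the hidden ones first, and sends zeros elsewhere. Then $(R_2-p)^+$ data bits reach receiver 1. As many of these as possible, up to $C$, are sent over the link, and transmitter 1 cancels them by adding them on the levels where they arrive. The number of levels still interfered with is

$$j=(R_2-p-C)^+\le m-R_1,$$

where the inequality follows from (6). Transmitter 1 sends fresh uniform bits on these $j$ levels, and adds its data bits on $R_1$ of its other levels.

Receiver 2 reads $W_2$ directly. The output $y_1$ consists of $W_1$, zeros, and $j$ uniform bits independent of $(W_1,W_2)$. Hence, receiver 1 reads $W_1$, and $I(W_2;y_1)=0$.

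Perfect secrecy implies strong secrecy, which implies weak secrecy. So all three regions equal (6). ∎

*Remarks:*

- Theorem 1 contains [1, Theorem 4]. Substituting for $p$ and $r$ gives [1, Theorems 1–3]:

| Regime | Region (6) |
|---|---|
| $n\le m$ | $R_1\le m,\ R_2\le m,\ R_1+R_2\le 2m-n+C$ |
| $m<n<2m$ | $R_1\le m,\ R_2\le 2m-n,\ R_1+R_2\le m+C$ |
| $n\ge 2m$ | $R_1\le m,\ R_2=0$ |

- The observation in [1] that secrecy costs nothing for $n\le m$ also follows. The right side of the first line of (4) equals $I(U;W_2)+I(U,W_2;\mathbf y_1)$, which is at most $NC+H(\mathbf y_1)\le N(C+m)$ in this regime. So (6) then holds without any secrecy constraint.

## V. Gaussian Z-IC: Achievable Scheme

### A. Encoding and decoding

The signals are those of [1]. Choose powers $P_d,P_a,P_p,P_c\ge0$ with

$$P_p+P_c\le\mathrm{SNR},\qquad P_d+P_a+\rho^2P_c\le\mathrm{SNR}. \tag{7}$$

Split $W_2$ into a private part $W_p$ and a cooperative part $W_c$, and send $W_c$ over the link. Let $J$ be a uniform dummy index drawn by transmitter 2. Generate independent codebooks $\mathbf x_d(\cdot)$, $\mathbf x_p(\cdot,\cdot)$ and $\mathbf x_c(\cdot)$ with i.i.d. centered Gaussian entries of variances $P_d$, $P_p$ and $P_c$. Let $\mathbf x_a$ be i.i.d. $\mathcal N(0,P_a)$ artificial noise drawn by transmitter 1. The inputs are

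$$\mathbf x_1=\mathbf x_d(W_1)-\rho\,\mathbf x_c(W_c)+\mathbf x_a,\qquad \mathbf x_2=\mathbf x_c(W_c)+\mathbf x_p(W_p,J).$$

The cooperative codeword cancels at receiver 1, leaving

$$\mathbf y_1=\mathbf x_d+\mathbf e,\qquad \mathbf e\triangleq\rho\,\mathbf x_p+\mathbf x_a+\mathbf z_1,\qquad \mathbf y_2=\mathbf x_c+\mathbf x_p+\mathbf z_2. \tag{8}$$

Receiver 1 treats $\mathbf e$ as noise. Receiver 2 decodes $\mathbf x_c$, subtracts it, and then decodes $\mathbf x_p$.

**Theorem 2.** *For any $\rho$, any $C\ge0$ and any powers satisfying (7), all nonnegative pairs with*

$$R_1\le\psi\!\left(\frac{P_d}{1+P_a+\rho^2P_p}\right),\qquad R_2\le\min\{\psi(P_p+P_c),\ \psi(P_p)+C\}-R' \tag{9}$$

*are achievable under weak secrecy, where $R'\triangleq\psi\big(\rho^2P_p/(1+P_a)\big)$.*

*Proof.* See Appendix A. ∎

*Remark:* This is the region of [1, Theorem 5], whose powers are related to the present ones by
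$$(P_d,P_a,P_p,P_c)=(h_d^2P_{p1},\,h_d^2P_{a1},\,h_d^2P_{p2},\,h_d^4P_{cp2}).$$
The further constraint $R_2\le\psi(P_p)+\psi(P_c)-R'$ listed there is redundant, because $\psi(P_p+P_c)\le\psi(P_p)+\psi(P_c)$. Time sharing over the allocations that satisfy (7), which are the power constraints imposed in [1], gives [1, Corollary 1].

## VI. Approximate Secure Sum Capacity of the Gaussian Z-IC for Weak/Moderate Interference

Let $C_{\rm sum}$ denote the secure sum capacity of (1) under weak secrecy.

### A. Secure sum GDOF

**Theorem 3.** *Let $\mathrm{SNR}\to\infty$ with $\mathrm{INR}\le\mathrm{SNR}$, $\log\mathrm{INR}/\log\mathrm{SNR}\to\kappa\in[0,1]$ and $C/(\frac12\log\mathrm{SNR})\to\gamma$. Then*

$$\frac{C_{\rm sum}}{\frac12\log\mathrm{SNR}}\to\min\{2,\ 2-\kappa+\min(\gamma,1)\}.$$

*Proof.* See Appendix B. ∎

### B. Finite bit gap

**Theorem 4.** *Let $\mathrm{INR}\le\mathrm{SNR}$ and $C\ge0$, and put*

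$$C_{\rm sum}^{\rm outer}\triangleq\min\{2\psi(\mathrm{SNR}),\ 2\psi(\mathrm{SNR})-\psi(\mathrm{INR})+C\}.$$

*Then Theorem 2 provides a sum rate $R_{\rm sum}$ with*

$$R_{\rm sum}\le C_{\rm sum}\le C_{\rm sum}^{\rm outer}\le R_{\rm sum}+1.$$

*Proof.* See Appendix B. ∎

*Remark:* The outer bound is the one used in [1, Theorem 7]. The gap proved there is 2 bits, by an argument with three cases and a power allocation that requires $\mathrm{INR}>1$.

## VII. Numerical Examples and Discussion

For $(m,n,C)=(4,5,1)$, one has $p=0$ and $r=3$. The scheme of Sec. IV reaches the corner $(4,1)$ with one canceled bit and no jamming. It reaches $(2,3)$ with one canceled bit and $j=2$ jammed levels. These two points are separate cases in [1].

For $P=100$, $h_d=1$ and $h_c=0.5$, the allocation (12) below gives $R_{\rm sum}\approx\min\{5.69,\ 3.38+C\}$, while $C_{\rm sum}^{\rm outer}\approx\min\{6.66,\ 4.31+C\}$. The allocation is chosen to make the proof short, and is not claimed to be optimal.

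## VIII. Conclusions

The sum rate converses for the symmetric Z-IC with unidirectional cooperation were traced to the symmetry (a) in (4). Together with a count of levels, it gives the deterministic secrecy capacity region in all regimes. Together with point-to-point coding, it gives the Gaussian secure sum capacity under weak secrecy to within 1 bit when $\mathrm{INR}\le\mathrm{SNR}$.

## Appendix

### A. Proof of Theorem 2

Fix $\epsilon\in(0,1)$. Shannon's random coding theorem [11, Ch. 9] is used in the following form.

> Let a codebook have at most $2^{N(1-\epsilon)\psi(A/\sigma^2)}$ words with i.i.d. $\mathcal N(0,A)$ entries. Let a uniformly chosen word be observed in i.i.d. $\mathcal N(0,\sigma^2)$ noise that is independent of the codebook and of the choice. Then the error probability of minimum distance decoding, averaged over the codebook, tends to zero as $N\to\infty$.

The bound on $R_2$ in (9) equals $R_c+R_p$, where

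$$R_c=\min\left\{\psi\!\left(\frac{P_c}{1+P_p}\right),\ C\right\},\qquad R_p=\psi(P_p)-R'.$$

One may assume $R_p\ge0$, since otherwise setting $P_p=0$ decreases neither bound in (9). By continuity, one may also assume that the inequalities (7) are strict. Take $R_1$ equal to its bound in (9). Give $W_1,W_c,W_p,J$ the rates $R_1,R_c,R_p,R'$, each multiplied by $1-\epsilon$, with alphabet sizes rounded down. Let $\mathcal B$ denote the three codebooks.

*1) Error probability analysis:* Averaged over $\mathcal B$, the transmitted codewords are independent white Gaussian vectors, each independent of the other two codebooks and their indices. By (8), the coding theorem applies to each row below.

| Index | Decoded from | Signal power | Noise power |
|---|---|---|---|
| $W_1$ | $\mathbf y_1$ | $P_d$ | $1+P_a+\rho^2P_p$ |
| $W_c$ | $\mathbf y_2$ | $P_c$ | $1+P_p$ |
| $(W_p,J)$ | $\mathbf y_2-\mathbf x_c$ | $P_p$ | $1$ |
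| $J$, given $W_p$ | $\mathbf e$ | $\rho^2P_p$ | $1+P_a$ |

The first three rows and the union bound show that both receivers decode with vanishing average error probability.

*2) Equivocation computation:* Given $\mathcal B$, the variables $W_1$, $W_c$ and $(W_p,\mathbf e)$ are independent, and $\mathbf y_1$ is a function of $(W_1,\mathbf e)$. Hence, as in [10],

$$\begin{aligned}
I(W_2;\mathbf y_1|\mathcal B)&\le I(W_p;\mathbf e|\mathcal B)\\
&=I(W_p,J;\mathbf e|\mathcal B)-I(J;\mathbf e|W_p,\mathcal B)\le N\epsilon R'+o(N).
\end{aligned} \tag{10}$$

In the last step, the first term is at most $h(\mathbf e)-h(\mathbf x_a+\mathbf z_1)=NR'$. The second is $N(1-\epsilon)R'-o(N)$, by the fourth row of the table and Fano's inequality.

*3) Choice of a code:* By Markov's inequality, with probability at least $1/2$ the codebooks have leakage at most twice the bound in (10). With probability tending to one, they also have small error probability and meet the power constraints. The latter holds because $\|\mathbf x_i\|^2/N$, and hence its conditional mean given $\mathcal B$, converges in $L^1$ to the corresponding left side of (7). So some fixed codebooks have all these properties.

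To respect causality, $K$ independent blocks are sent in $K+1$ block periods, with each $W_c$ crossing the link one period early. The error probability and leakage grow by at most a factor $K$. Letting $N\to\infty$, and then $K\to\infty$ and $\epsilon\to0$, completes the proof. ∎

### B. Proof of Theorems 3 and 4

Here $\rho^2\le1$. Write $S=\mathrm{SNR}$ and $Q=(S-\mathrm{INR})/(1+\mathrm{INR})$. Then $0\le Q\le S$ and $\psi(Q)=\psi(S)-\psi(\mathrm{INR})$, so

$$C_{\rm sum}^{\rm outer}=\psi(S)+\min\{\psi(S),\ \psi(Q)+C\}. \tag{11}$$

*1) Outer bound:* By (5), $R_1\le\psi(S)$, and the point-to-point converse gives $R_2\le\psi(S)$. By (5) again, it remains to show that $I(W_2;\mathbf y_2|\mathbf s)\le N\psi(Q)$. This is the classical Gaussian wiretap bound [13]. Its proof by linear estimation (cf. [14]) is included for completeness.

Neither the error probability at each receiver nor the leakage depends on the correlation between the two noises. So take $z_1=\rho z_2+z'$, with an independent $z'\sim\mathcal N(0,1-\rho^2)$. Then $\mathbf s=\rho\mathbf y_2+\mathbf z'$.

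If $\rho^2=1$, then $\mathbf s$ determines $\mathbf y_2$, and the bound is trivial. Otherwise, put $c=\rho(1+Q)$, for which $1-c\rho=(1-\rho^2)/(1+\mathrm{INR})$. Then

$$\tfrac1NE\|\mathbf y_2-c\,\mathbf s\|^2\le(1-c\rho)^2(1+S)+c^2(1-\rho^2)=(1-\rho^2)(1+Q).$$

Also, $h(\mathbf y_2|\mathbf s,W_2)\ge h(\mathbf y_2|\mathbf s,W_2,\mathbf x_2)=h(\mathbf z_2|\mathbf z_1)$, and $z_2$ has conditional variance $1-\rho^2$ given $z_1$. The maximum entropy bound therefore gives

$$I(W_2;\mathbf y_2|\mathbf s)\le h(\mathbf y_2-c\,\mathbf s)-h(\mathbf z_2|\mathbf z_1)\le N\psi(Q).$$

*2) Gap:* With $\lambda=1/(1+\rho^2)$, choose

$$P_d=\lambda S,\qquad P_p=\lambda Q,\qquad P_c=\lambda(S-Q),\qquad P_a=0. \tag{12}$$

These satisfy (7), as $P_p+P_c=\lambda S$ and $P_d+\rho^2P_c\le\lambda(1+\rho^2)S=S$. Both bounds in (9) are nonnegative, since $R'\le\psi(P_p)$. Take $R_1$ and $R_2$ equal to them.

Because $\rho^2Q=(1-\rho^2)\,\mathrm{INR}/(1+\mathrm{INR})\le1-\rho^2$,

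$$1+\rho^2P_p\le1+\lambda(1-\rho^2)=2\lambda.$$

Using $\psi(\theta t)\ge\psi(t)+\frac12\log\theta$ for $0<\theta\le1$, one obtains

$$\begin{aligned}
R_1&\ge\psi(S/2)\ge\psi(S)-\tfrac12,\\
R_2&\ge\min\{\psi(\lambda S),\ \psi(\lambda Q)+C\}-\tfrac12\log(2\lambda)\ge\min\{\psi(S),\ \psi(Q)+C\}-\tfrac12.
\end{aligned}$$

Adding these and comparing with (11) proves Theorem 4.

*3) GDOF:* Dividing the bounds of Theorem 4 by $\frac12\log S$ gives the limit $\min\{2,\ 2-\kappa+\gamma\}$. Since $\kappa\le1$, replacing $\gamma$ by $\min(\gamma,1)$ does not change this value. This proves Theorem 3. ∎

## References

[1] P. Mohapatra, C. R. Murthy, and J. Lee, "On the secrecy capacity region of the 2-user Z interference channel with unidirectional transmitter cooperation," arXiv:1604.02442, 2016.

[2] P. Mohapatra and C. R. Murthy, "Capacity of the deterministic Z-interference channel with unidirectional transmitter cooperation and secrecy constraints," in *Proc. IEEE ISIT*, 2015, pp. 944–948.

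[3] P. Mohapatra, C. R. Murthy, and J. Lee, "Outer bounds on the secrecy capacity region of the 2-user Z interference channel with unidirectional transmitter cooperation," arXiv:1604.02468, 2016.

[4] H. Bagheri, A. S. Motahari, and A. K. Khandani, "The approximate capacity region of the Gaussian Z-interference channel with conferencing encoders," arXiv:1005.1635, 2010.

[5] P. Mohapatra, C. R. Murthy, and J. Lee, "On the secrecy capacity region of the two-user symmetric Z interference channel with unidirectional transmitter cooperation," *IEEE Trans. Inf. Forensics Security*, vol. 12, no. 3, pp. 572–587, 2017.

[6] Z. Li, R. D. Yates, and W. Trappe, "Secrecy capacity region of a class of one-sided interference channel," in *Proc. IEEE ISIT*, 2008.

[7] Somalatha U and P. Mohapatra, "On the secrecy capacity of 2-user Gaussian Z-interference channel with shared key," arXiv:2105.08975, 2021.

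[8] R. Etkin, D. Tse, and H. Wang, "Gaussian interference channel capacity to within one bit," *IEEE Trans. Inf. Theory*, vol. 54, no. 12, 2008.

[9] R. D. Yates, D. Tse, and Z. Li, "Secret communication on interference channels," in *Proc. IEEE ISIT*, 2008.

[10] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, vol. 54, no. 8, 1975.

[11] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[12] F. M. J. Willems, "The discrete memoryless multiple access channel with partially cooperating encoders," *IEEE Trans. Inf. Theory*, vol. 29, no. 3, 1983.

[13] S. K. Leung-Yan-Cheong and M. E. Hellman, "The Gaussian wire-tap channel," *IEEE Trans. Inf. Theory*, vol. 24, no. 4, 1978.

[14] A. Khisti and G. W. Wornell, "Secure transmission with multiple antennas I: The MISOME wiretap channel," *IEEE Trans. Inf. Theory*, vol. 56, no. 7, 2010.
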